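\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\Rightarrow}
\newcommand{\av}[1]{\langle #1\rangle_n}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Confidence Intervals for the Tail Index in Preferential Attachment\\
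with an Unknown Asymptotically Linear Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We construct asymptotically exact confidence intervals for the tail
exponent $p$ of a preferential attachment graph whose attachment function
$f$ is unknown. Each of the $n$ vertices brings a fixed number $m\ge1$ of
edges, and $f(d)=d+O(d^\beta)$ with $0\le\beta<\min(1,p/2)$. The intervals
use only the $k+1$ largest degrees, where $k\to\infty$ and
$\sqrt k(k/n)^{(1-\beta)/p}\to0$, and have length of order $k^{-1/2}$.
The Hill estimator cannot give such intervals in general. We prove that it
is asymptotically normal at rate $\sqrt k$ if and only if an explicit
analytic function has no zero other than $p$ with real part at least $p/2$.
This condition holds for all convex rules in the class when $p\ge2$, and
for each $p\in(1,2)$ it fails for some convex rule. When it fails, every
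interval of length $O(k^{-1/2})$ around the Hill estimator has coverage
tending to zero. Our estimator learns the additional zeros from the largest
degrees and cancels their contribution. Its studentized error has a standard
normal limit for every fixed $f$ in the class. When there are no additional
zeros, it equals the Hill estimator with probability tending to one.
\end{abstract}

\section{Introduction}\label{sec:intro}
A growing graph has a power-law degree tail when a vertex of degree $d$
attracts new edges with a weight $f(d)$ asymptotic to $d$
\citep{ba,kr,rtv}. The tail exponent $p$ depends on every value of $f$.
The estimator of \citet{hill} is attractive here because it estimates
$\alpha=1/p$ without a model for $f$, and \citet{wan} found in simulations
that extreme-value methods withstand misspecification of the growth rule
better than likelihood methods. For inference, the error bars must also
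remain valid when $f$ is unknown.

\citet{wr} proved consistency of the Hill estimator in affine preferential
attachment trees. \citet{wanga} proved asymptotic normality for
$f(d)=d+\delta$ and any fixed number $m$ of edges per vertex. The limiting
variance is smaller than for independent observations, partly because
vertices compete for edges. \citet{wangb} obtained confidence intervals in
the same model after minimum-distance selection of the threshold. These
intervals are calibrated with the affine formula for the covariance, whose
derivation uses the fact that the total attachment weight is deterministic.
When $f$ is known to be affine, however, its parameter can be estimated at
rate $\sqrt n$ \citep{gva}. The likelihood theory of \citet{gvb} likewise
assumes a parametric family, and the normal limits of \citet{cwc} concern
static graphs with independent vertex weights.

For a general $f$ the total weight is random, and its fluctuations feed back
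into the growth of all degrees. In urns and branching processes, the size
of such fluctuations depends on whether the secondary characteristic roots
lie below, at or above half of the leading root \citep{janson,jn}.
\citet{ikm} proved the corresponding expansion for Crump--Mode--Jagers
processes counted with a fixed characteristic. Preferential attachment trees
embed in these processes, but the integrability assumption of that paper
holds only when $p>2$. The Hill estimator also involves a random threshold
that diverges with $n$, and for $m\ge2$ the graph is not such a branching
process.

We treat every $m\ge1$ and every $f$ satisfying~\eqref{eq:f}
and~\eqref{eq:beta}, with no monotonicity assumption. Under the rate
condition~\eqref{eq:rate}, Theorem~\ref{thm:hill} determines the
fluctuations of the Hill estimator. The behavior found in the affine model
is not robust. It fails for trees with $f(d)=\max(1,d-4)$, and among convex
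rules it is guaranteed exactly when $p\ge2$, that is, when the degree
exponent $p+1$ is at least three (Corollary~\ref{cor:convex}). Our main
result, Theorem~\ref{thm:main}, shows that inference at rate $\sqrt k$ is
nevertheless possible for every rule in the class. It gives a single
estimator and standard error, computed from the $k+1$ largest degrees, with
a studentized normal limit. The construction uses neither $f$ nor $m$.
Corollary~\ref{cor:data} allows $k$ to be chosen from the data.

The proof starts from the pure-birth embedding of \citet{ags}. Conservation
of the total degree gives an identity for the Laplace transform of the birth
times. The identity continues past the line $\re z=1$, where the usual
reproduction transform diverges. It shows that the counting function of the
large degrees solves a linear equation driven by asymptotically stationary
Gaussian noise. As in \citet{ikm}, this noise is a sum of centered
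contributions of single individuals. We fit the equation by least squares,
in the manner of Prony's method and of estimation in unstable and explosive
autoregressions \citep{lw,cw}. The fit uses the logarithmic moments of
\citet{deh}. The idea of estimating a variance from the variation of a tail
estimator across thresholds appears in \citet{drees}.

Section~\ref{sec:model} gives the model and the results,
Section~\ref{sec:proof} proves the limit theorems, and
Section~\ref{sec:discussion} discusses their limitations.
Appendix~\ref{sec:tools} contains the estimates for one vertex.
Appendix~\ref{sec:examples} locates the zeros for convex and monotone rules.

\section{Model and results}\label{sec:model}
\subsection{Sequential attachment with a general weight}
Fix $m\ge1$ and a function $f:\{m,m+1,\ldots\}\to(0,\infty)$ such that
\begin{equation}\label{eq:f}
 f(d)=d+O(d^\beta)\quad\hbox{as }d\to\infty,\qquad 0\le\beta<1.
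\end{equation}
We use the attachment convention of \citet{wanga}. The graph starts with
vertices $1$ and $2$ and $m$ edges between them. Each vertex $t\ge3$ places
$m$ edges one after another. An edge selects $v<t$ with probability
proportional to the value of $f$ at the current degree of $v$. Multiplying
$f$ by a constant does not change the graph, so the unit slope
in~\eqref{eq:f} is a normalization. Let $D_v(n)$ be the degree of $v$ after
vertex $n$ has placed its edges, and let $D_{(1)}\ge\cdots\ge D_{(n)}$ be
these degrees in decreasing order.

For $\re z>0$ and $d\ge m$, put
\[
 P_d(z)=\prod_{i=m}^{d-1}\frac{f(i)}{f(i)+z}.
\]
By~\eqref{eq:f}, $|P_d(z)|\le P_d(\re z)\asymp d^{-\re z}$. Hence
$\rho(z)=\sum_{d>m}P_d(z)$ converges for $\re z>1$ and decreases from
$\infty$ to $0$ on $(1,\infty)$. Define $p>1$ by $\rho(p)=m$, and set
$\alpha=1/p$. Lemma~\ref{lem:reduction} confirms that $p$ is the tail
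exponent of the degrees. We assume throughout that
\begin{equation}\label{eq:beta}
 \beta<p/2 .
\end{equation}
This is automatic if $\beta\le1/2$ or $p\ge2$.

The fluctuations are governed by the function
\begin{equation}\label{eq:Phi}
 \Phi(z)=m(z-2)-\sum_{d\ge m}\frac{f(d)-d}{f(d)}\,zP_{d+1}(z),
 \qquad \re z>\beta .
\end{equation}
On $\re z\ge x>\beta$ we have $|zP_{d+1}(z)|\le C_xd^{-x}$, because
$|z|\le|f(m)+z|$. Thus $\Phi$ is holomorphic, $\Phi(z)-mz$ is bounded on
each such half-plane, and $\Phi$ has finitely many zeros there. Summing
$zP_{d+1}=f(d)(P_d-P_{d+1})$ over $d$ and using
$\sum_dd(P_d-P_{d+1})=m+\rho$ gives
\begin{equation}\label{eq:Phi-rho}
 \Phi(z)=(z-1)\{m-\rho(z)\},\qquad\re z>1.
\end{equation}
Since $\rho'(p)<0$ and $|\rho(z)|<m$ at all other points of $\re z\ge p$,
the zero at $p$ is simple and is the only zero in that half-plane. Let
\[
 \Z=\{z\ne p:\ \Phi(z)=0,\ \re z\ge p/2\},
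\]
and write $\nu_z$ for the multiplicity of a zero $z$. The set $\Z$ is finite
and closed under conjugation. If it is nonempty, let $\sigma$ be the largest
real part of its points, let $\nu$ be the largest multiplicity among those
with real part $\sigma$, and put $\Z_*=\{z\in\Z:\re z=\sigma,\ \nu_z=\nu\}$.

\subsection{Fluctuations of the Hill estimator}
The Hill estimator is
$\widehat\alpha_n=k^{-1}\sum_{i=1}^k\log(D_{(i)}/D_{(k+1)})$. We take
deterministic integers $k=k_n<n$ with
\begin{equation}\label{eq:rate}
 k\to\infty,\qquad \epsilon_n:=\sqrt k\,(k/n)^{\alpha(1-\beta)}\to0.
\end{equation}

\begin{theorem}\label{thm:hill}
Assume~\eqref{eq:f}, \eqref{eq:beta} and~\eqref{eq:rate}.
\begin{enumerate}
\item[(i)] If $\Z=\emptyset$, then
$\sqrt k(\widehat\alpha_n-\alpha)\convd N(0,V_f)$ with $0<V_f<\infty$.
\item[(ii)] If $\sigma=p/2$, then
$\sqrt k(\log k)^{1/2-\nu}(\widehat\alpha_n-\alpha)$ converges to a
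nondegenerate centered normal law.
\item[(iii)] If $\sigma>p/2$, there are almost surely nonzero random
variables $C_z$, which do not depend on $(k_n)$, such that
\[
 \frac{k^{1-\alpha\sigma}}{(\log k)^{\nu-1}}(\widehat\alpha_n-\alpha)
 -\sum_{z\in\Z_*}C_zk^{\ii\alpha\im z}\convp0.
\]
\end{enumerate}
In cases (ii) and (iii), $\sqrt k|\widehat\alpha_n-a_n|\convp\infty$ for
every deterministic sequence $a_n$.
\end{theorem}

The variance $V_f$ is the value of~\eqref{eq:V} at
$u(\lambda)=\lambda-\alpha$. For $f(d)=d+\delta$ we have
$\Phi(z)=m(z-2)-\delta$ and $\beta=0$, so part~(i) recovers the normal limit
of \citet{wanga} under the same rate condition. When $\Z\ne\emptyset$, an
interval of length $O_p(k^{-1/2})$ around $\widehat\alpha_n$ contains
$\alpha$ with probability tending to zero, even after a deterministic bias
correction. The next result describes when this can happen. Call $f$
eventually affine if $f(d)-d$ is constant for large $d$.

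\begin{corollary}\label{cor:convex}
Fix $m\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that $f$ satisfies~\eqref{eq:f} and~\eqref{eq:beta} and is
convex, or more generally that it satisfies these conditions and
$f(d+1)-f(d)\le1$ for all $d$. Then $\re z<1$ for all $z\in\Z$. In
particular, case~(i) applies if $p\ge2$.
\item[(b)] For each $p\in(1,2)$, some nondecreasing, convex, eventually
affine $f$ has tail exponent $p$ and $\sigma>\max(p/2,1-\epsilon)$.
\item[(c)] For each $p>1$, some nondecreasing, eventually affine $f$ has
tail exponent $p$ and $\sigma>\max(p/2,p-\epsilon)$.
\end{enumerate}
\end{corollary}

By~(c), the error of the Hill estimator can decay like an arbitrarily small
power of $k$, whatever the value of $p$.

\subsection{An estimator with a studentized normal limit}
For a polynomial $u(\lambda)=\sum_ju_j\lambda^j$, put
\[
 \varphi_u(s)=\one\{s>0\}\sum_{j\ge0}u_j\frac{s^j}{j!},\qquad
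 \av u=u_0+\frac1k\sum_{i=1}^k\sum_{j\ge1}\frac{u_j}{j!}
       \Bigl(\log\frac{D_{(i)}}{D_{(k+1)}}\Bigr)^j .
\]
The mean of $\varphi_u$ under the exponential law of mean $\alpha$ is
$u(\alpha)$, and $\av u$ estimates it. In particular,
$\av\lambda=\widehat\alpha_n$. With $\mathcal N_n(x)=\#\{v\le n:D_v(n)>x\}$,
define a quadratic form on real polynomials by
\begin{equation}\label{eq:Sigma}
 \Sigma_n(u)=\frac1{\log(D_{(1)}/D_{(k+1)})}\int_{D_{(k+1)}}^{D_{(1)}}
 \frac1{\mathcal N_n(x)}
 \Bigl\{\sum_{i=1}^k\varphi_u\Bigl(\log\frac{D_{(i)}}x\Bigr)\Bigr\}^2
 \frac{\dd x}x .
\end{equation}
The estimator is computed in three steps.
\begin{enumerate}
\item Let $\widehat q$ be the least $j\in\{1,\ldots,k\}$ such that some real
monic polynomial $u$ of degree $j$ has $\Sigma_n(u)\le\sqrt{\log k}$. Let
$\widehat Q$ minimize $\Sigma_n$ over the real monic polynomials of degree
$\widehat q$.
\item Let $\widehat\lambda$ be the root of $\widehat Q$ that maximizes
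$\re(1/\lambda)$, and put
$\widehat Q_0(\lambda)=\widehat Q(\lambda)/(\lambda-\widehat\lambda)$.
\item Set
\begin{equation}\label{eq:estimator}
 \widetilde\alpha_n=\frac{\av{\lambda\widehat Q_0^2}}{\av{\widehat Q_0^2}},
 \qquad
 \widetilde V_n=\frac{\Sigma_n\bigl((\lambda-\widetilde\alpha_n)
 \widehat Q_0^2\bigr)}{\av{\widehat Q_0^2}^2}.
\end{equation}
\end{enumerate}
If one of these objects does not exist or is not unique, if
$\widehat\lambda$ is not real, or if $\widetilde V_n=0$, we put
$\widetilde\alpha_n=\widehat\alpha_n$ and $\widetilde V_n=1$. The fitted
polynomials estimate the real polynomials
\begin{equation}\label{eq:Q}
 Q_0(\lambda)=\prod_{z\in\Z}(\lambda-1/z)^{\nu_z},\qquad
 Q(\lambda)=(\lambda-\alpha)Q_0(\lambda),\qquad q=\deg Q .
\end{equation}
Using the square of $\widehat Q_0$ in~\eqref{eq:estimator} removes the
first-order effect of the error in the fitted roots.

\begin{theorem}\label{thm:main}
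Assume~\eqref{eq:f}, \eqref{eq:beta} and~\eqref{eq:rate}. Then
$\PP(\widehat q=q)\to1$ and $\widehat Q\convp Q$. There is a constant
$\widetilde V_f\in(0,\infty)$ such that
\[
 \widetilde V_n\convp\widetilde V_f,\qquad
 \frac{\sqrt k(\widetilde\alpha_n-\alpha)}{\sqrt{\widetilde V_n}}
 \convd N(0,1).
\]
If $\Z=\emptyset$, then $\PP(\widetilde\alpha_n=\widehat\alpha_n)\to1$ and
$\widetilde V_f=V_f$.
\end{theorem}

Thus, for $t>0$, the interval
$\widetilde\alpha_n\pm t(\widetilde V_n/k)^{1/2}$ covers $\alpha$ with
limiting probability $\PP(|N(0,1)|\le t)$. Taking reciprocals gives an
interval for $p$. Moreover, $\widehat q$ consistently detects whether
case~(i) of Theorem~\ref{thm:hill} applies. Although~\eqref{eq:rate}
involves $\alpha$, it can be enforced from the data.

\begin{corollary}\label{cor:data}
Assume~\eqref{eq:f} and~\eqref{eq:beta}, and fix $0<\gamma<2(1-\beta)$.
The conclusions of Theorem~\ref{thm:main} hold with $k$ replaced by
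$\widehat k=\max\{j<n:\ j\le D_{(j+1)}^\gamma\}$.
\end{corollary}

\section{Proofs of the limit theorems}\label{sec:proof}
Put $b=\max(\beta,1/2)<p/2$ and $L=\alpha\log k$. Fix $\varepsilon>0$ such
that $p/2-\varepsilon>b$ and $\Phi$ has no zero in
$p/2-\varepsilon\le\re z<p/2$. Define the increasing function
\[
 w(s)=e^{ps/2-\varepsilon|s|}.
\]
We write $C$ for deterministic constants and $C_\omega$ for almost surely
finite random ones. For a polynomial $u$, $|u|$ is the largest modulus of
its coefficients. The martingale inequalities of Doob, Burkholder and
Rosenthal are used as in \citet[Chapter~2]{hh}.

\subsection{Birth times}
Let $X,X_1,X_2,\ldots$ be independent pure-birth processes that start at $m$
and jump from $d$ to $d+1$ at rate $f(d)$. Start $X_1$ and $X_2$ at time
$\tau_1=\tau_2=0$. For $v\ge3$, start $X_v$ at the time $\tau_v$ of the
$m(v-2)$th jump of the running processes. Each jump belongs to a running
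process with probability proportional to its rate, so we may take
$D_v(n)=X_v(\tau_n-\tau_v)$. The time $\tau_v$ is measurable with respect to
$\G_{v-1}=\sigma(X_1,\ldots,X_{v-1})$, and $X_v$ is independent of
$\G_{v-1}$. Martingales indexed by $v$ refer to this filtration. Let
$N(t)=\#\{v:\tau_v\le t\}$, and let $R(t)\in\{0,\ldots,m-1\}$ be the number
of jumps since the last birth. The total degree is
\begin{equation}\label{eq:total}
 \sum_{v\le N(t)}X_v(t-\tau_v)=2mN(t)-\{2m-R(t)\}.
\end{equation}

\begin{lemma}\label{lem:bounded}
Almost surely, $\sup_v|\tau_v-\alpha\log v|<\infty$.
\end{lemma}

\begin{proof}
Put $h_d=\sum_{j>d}P_j(p)/P_d(p)$. Then $h_d\asymp d$, $h_m=m$ and
$f(d)(1+h_{d+1}-h_d)=ph_d$. Let $t_i$ be the time of the $i$th jump, let
$r_i$ be the total jump rate just after it, and put
$B_i=R(t_i)+\sum_{v\le N(t_i)}h_{X_v(t_i-\tau_v)}$. Both $r_i$ and $B_i$ lie
between deterministic positive multiples of $i+1$. A jump from degree $d$
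increases $B_i$ by the bounded amount $1+h_{d+1}-h_d=ph_d/f(d)$. This is also
true when the jump causes a birth, because $h_m=m$. Given the history up to
$t_i$, the increments of $B_i$ and $t_i$ therefore have means
$p\{B_i-R(t_i)\}/r_i$ and $1/r_i$. It follows that the increment of
$\log B_i-pt_i$ has conditional mean $O(i^{-2})$ and conditional second
moment $O(i^{-2})$. Hence $\log B_i-pt_i$ converges almost surely. Since
$\tau_v=t_{m(v-2)}$, the lemma follows.
\end{proof}

The events $\Omega_\Lambda=\{\sup_v|\tau_v-\alpha\log v|\le\Lambda\}$
increase to an event of probability one, so it suffices to prove our
estimates on each of them. On $\Omega_\Lambda$, a sum over $v$ is unchanged
if its $v$th term is multiplied by the predictable indicator
$\one\{\max_{j\le v}|\tau_j-\alpha\log j|\le\Lambda\}$. We insert these
indicators whenever we apply a martingale inequality. We write
$\|\xi\|_{r,\Lambda}=\|\xi\one_{\Omega_\Lambda}\|_r$ and let constants depend
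on $\Lambda$. With the indicators inserted,
\begin{equation}\label{eq:wsum}
 \sum_vw(y-\tau_v)^2
 \le Ce^{py}\sum_vv^{-1}e^{-2\varepsilon|y-\alpha\log v|}
 \le Ce^{py}\min(1,e^{2\varepsilon y}).
\end{equation}

Let $T_d$ be the first time that $X$ exceeds $d$, and define
\begin{gather*}
 \Theta_d=\log d-T_d,\qquad\Theta=\lim_{d\to\infty}\Theta_d,\qquad
 \Theta^*=\sup_{d\ge m}\Theta_d,\qquad A(z)=\E e^{z\Theta},\\
 F_d(s)=\PP(s+\Theta_d\ge0),\qquad F(s)=\PP(s+\Theta>0),\\
 J(t)=X(t)-\int_0^tX(s)\dd s,\qquad
 \eta(z)=z^2\int_0^\infty e^{-zt}\{J(t)-\E J(t)\}\dd t .
\end{gather*}
Lemmas~\ref{lem:theta} and~\ref{lem:eta} give their properties. In
particular, $\eta$ is holomorphic on $\re z>b$, although $X$ itself grows
like $e^t$. The same quantities for $X_v$ carry an index $v$, as in
$\Theta_{v,d}$, $\Theta_v$ and $\eta_v$. The large degrees will be described by
\[
 H(y)=\#\{v\ge1:\ y-\tau_v+\Theta_v>0\}.
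\]

\begin{lemma}\label{lem:transform}
Put $\widehat R(z)=\int_0^\infty e^{-zt}\{2m-R(t)\}\dd t$. Almost surely,
\[
 M(z)=\sum_ve^{-z\tau_v}\eta_v(z)+z(z-1)\widehat R(z),\qquad
 M_0(z)=\sum_ve^{-z\tau_v}\{e^{z\Theta_v}-A(z)\}
\]
are holomorphic on $\re z>p/2$, and for $\re z>p$,
\begin{equation}\label{eq:transform}
 \sum_ve^{-z\tau_v}=\frac{M(z)}{\Phi(z)},\qquad
 \int_\R e^{-zy}\dd H(y)=M_0(z)+\frac{A(z)M(z)}{\Phi(z)}.
\end{equation}
The variables $W=M(p)/\{p\Phi'(p)\}$ and $W_*=A(p)W$ are almost surely
positive, and almost surely
\begin{equation}\label{eq:lln}
 \tau_v-\alpha\log(v/W)\to0,\qquad\Theta_v^*-\tau_v\to-\infty,\qquad
 e^{-py}H(y)\to W_*\quad(y\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
For a closed disc in $\re z>p/2$, the two localized series are martingales
with values in $L^2$ of the disc. They are bounded in mean square because
$\sum_vv^{-2\alpha\re z}<\infty$. They converge almost surely, and for
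holomorphic functions this implies locally uniform convergence inside the
disc. For $\re z>p$, all sums below converge absolutely because the sums of
their moduli have finite means on $\Omega_\Lambda$. The same reasoning
applied to $\sum_ve^{z(\Theta_v^*-\tau_v)}$ gives the second limit
in~\eqref{eq:lln}.

Take Laplace transforms in~\eqref{eq:total} and multiply by $z(z-1)$.
By~\eqref{eq:Xhat},
\[
 \sum_ve^{-z\tau_v}\{2m(z-1)-\Phi(z)+\eta_v(z)\}
 =2m(z-1)\sum_ve^{-z\tau_v}-z(z-1)\widehat R(z).
\]
This is the first identity in~\eqref{eq:transform}, and the second follows.

We use the Wiener--Ikehara theorem \citep[Chapter~III]{korevaar}. Suppose
that $G$ is nondecreasing and vanishes near $-\infty$, that
$\int e^{-zt}\dd G(t)$ converges for $\re z>p$, and that its difference from
$c/(z-p)$ extends continuously to $\re z\ge p$. Then $e^{-pt}G(t)\to c/p$.
Applying this to each path of $N$ and $H$ gives $e^{-pt}N(t)\to W$ and
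$e^{-py}H(y)\to W_*$. Since $N(\tau_v)=v$ for $v\ge2$,
Lemma~\ref{lem:bounded} shows that $W>0$, and the first limit follows.
\end{proof}

\subsection{Integer degrees and the random threshold}
We next compare the degrees at time $n$ with $H$, simultaneously at all
relevant thresholds.

\begin{lemma}\label{lem:finite}
There is $c\in(0,1/2)$ such that, almost surely,
\[
 |\mathcal N_n(x)-H(y)|\le C_\omega e^{py/2}
 \{e^{-c|y|}+x^{\beta-1}e^{py/2}\},\qquad y=\tau_n-\log x,
\]
for all $n$ and $x$ satisfying $x\ge\max(m,e^{y/2})$.
\end{lemma}

\begin{proof}
Put $H_d(y)=\#\{v:y-\tau_v+\Theta_{v,d}\ge0\}$ and $H_\infty=H$. With
$d=\lfloor x\rfloor$,
\begin{equation}\label{eq:Hd}
 \mathcal N_n(x)=H_d(y'),\qquad y'=\tau_n-\log d\in[y,y+1/d].
\end{equation}
For a large integer $j$, set $K=e^{pj}$, $d_0=e^{j/4}$, $d_1=K^{2/(1-b)}$
and $\delta=d_0^{(b-1)/2}=K^{-4c}$, where $c=\alpha(1-b)/32$. We claim that,
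almost surely on $\Omega_\Lambda$ and for all large $j$,
\begin{equation}\label{eq:claim}
 |H_d(y')-H(y)|\le C\{K^{1/2-c}+Kd^{\beta-1}+K|y-y'|\}
\end{equation}
whenever $d\ge d_0$, $y,y'\in[j-1,j+1]$ and $|y-y'|\le1/d_0$.

First let $d\in[d_0,d_1]\cup\{\infty\}$, and let $y,y'\in[j-3,j+3]$ be
multiples of $1/K$ with $|y-y'|\le3/d_0\le\delta$. The compensator of
$H_d(y')-H(y)$ is $\sum_v\{F_d(y'-\tau_v)-F(y-\tau_v)\}$. By
Lemma~\ref{lem:theta} and~\eqref{eq:wsum}, its modulus is at most
$CK(d^{\beta-1}+|y-y'|)$. If $|s-s'|\le\delta$, the indicators of
$\{s'+\Theta_d\ge0\}$ and $\{s+\Theta>0\}$ differ only on
\[
 \{|s+\Theta|\le2\delta\}\cup
 \{|\Theta_d-\Theta|>\delta,\ \Theta^*\ge-s-1\}.
\]
By Lemma~\ref{lem:theta} and the Cauchy--Schwarz inequality, this event has
probability at most $C\delta w(s)^2$. The compensated difference is thus a
martingale sum with increments bounded by $2$ and predictable variance at
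most $CK^{1-4c}$. By the inequality of \citet{freedman}, its modulus exceeds
$K^{1/2-c}$ with probability at most $2\exp(-K^{2c}/C)$. The number of triples
$(d,y,y')$ is polynomial in $K$, so the Borel--Cantelli lemma
gives~\eqref{eq:claim} for all of them. Since $H_d$ and $H$ are monotone, the
bound extends to all $y,y'\in[j-2,j+2]$ with $|y-y'|\le2/d_0$.

Now let $d>d_1$. By Lemma~\ref{lem:theta}, outside a subset of
$\Omega_\Lambda$ of probability $O(1/K)$ we have
$\sup_{d>d_1}|\Theta_{v,d}-\Theta_v|\le1/K$ for all $v\le K^2$, and
$\Theta_v^*<\tau_v-j-1$ for all $v>K^2$. These probabilities are summable in
$j$. For large $j$, therefore, $H(y'-2/K)\le H_d(y')\le H(y'+2/K)$, and the
case $d=\infty$ completes the proof of~\eqref{eq:claim}.

For large $y$, the lemma follows from~\eqref{eq:Hd} and~\eqref{eq:claim}
with $j$ the integer nearest to $y$. For the remaining $y$, both counts are
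at most $\#\{v:y+1-\tau_v+\Theta_v^*\ge0\}$. By~\eqref{eq:lln}, this number
is finite and vanishes for all sufficiently negative $y$.
\end{proof}

For a polynomial $u$, define
\[
 S_u(y)=\sum_{v\ge1}\varphi_u(y-\tau_v+\Theta_v),\qquad
 S_u^n(y)=\sum_{v\le n}\varphi_u\bigl(y-\tau_n+\log D_v(n)\bigr),
\]
and put $U_u(y)=e^{-py/2}S_u(y)$ and $Y_n=\tau_n-\log D_{(k+1)}$. Then
$S_1=H$ and $S_1^n(y)=\mathcal N_n(e^{\tau_n-y})$. Multiplication by
$\lambda$ acts as integration:
\begin{equation}\label{eq:integration}
 S_{\lambda u}(y)=\int_{-\infty}^yS_u(s)\dd s,\qquad
 S^n_{\lambda u}(y)=\int_{-\infty}^yS^n_u(s)\dd s.
\end{equation}

\begin{lemma}\label{lem:reduction}
The following statements hold almost surely, uniformly over polynomials $u$
of bounded degree. For each $C_0<\infty$ and all large $n$,
\begin{equation}\label{eq:close}
 |S_u^n(y)-S_u(y)|\le C_\omega|u|e^{py/2}(e^{-c|y|}+\epsilon_n),
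 \qquad y\le L+C_0.
\end{equation}
Moreover,
\begin{equation}\label{eq:reduction}
 Y_n-\alpha\log(k/W_*)\to0,\qquad k\av u=S_u(Y_n)+|u|\,o(\sqrt k).
\end{equation}
Consequently $D_{(k+1)}\sim\{A(p)n/k\}^\alpha$ and
$\av u=u(\alpha)+|u|\,o(1)$.
\end{lemma}

\begin{proof}
For $y\le L+C_0$, the threshold $x=e^{\tau_n-y}$ is at least
$(n/k)^\alpha/C_\omega$. Hence $\sqrt kx^{\beta-1}\le C_\omega\epsilon_n$,
which also gives $x\ge\max(m,e^{y/2})$ for large $n$.
Lemma~\ref{lem:finite} yields~\eqref{eq:close} for $u=1$, and
\eqref{eq:integration} yields it in general. In particular,
$S_1^n(L+t)/k\to W_*e^{pt}$ for each $t$. Since $S_1^n(y)\le k$ exactly when
$y\le Y_n$, the first limit in~\eqref{eq:reduction} follows.

The jumps of $H$ have size one almost surely, because $\Theta_v$ has a
density and is independent of $\G_{v-1}$. The inequalities
$S_1^n(Y_n)\le k<S_1^n(Y_n+)$ and~\eqref{eq:close} therefore give
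$S_1^n(Y_n)=k+o(\sqrt k)$. The identity
$k\av u=S_u^n(Y_n)+u_0\{k-S_1^n(Y_n)\}$, which holds in the presence of ties,
completes the proof of~\eqref{eq:reduction}. The last assertions follow
from~\eqref{eq:lln}, since $e^{-py}S_{\lambda^j}(y)\to\alpha^jW_*$
by~\eqref{eq:integration}.
\end{proof}

\subsection{Gaussian limits for multiples of $Q$}
Let $u$ be a real polynomial divisible by $Q$. Then $u(1/z)$ vanishes at all
zeros of $\Phi$ in $\re z\ge p/2-\varepsilon$, with at least the same
multiplicities. Hence
\[
 \kappa_u(z)=\frac{u(1/z)A(z)}{z\Phi(z)}
\]
is holomorphic there. By Lemma~\ref{lem:theta}, it decays faster than any
power of $|\im z|$ on vertical strips. Define the centered real random
function
\begin{equation}\label{eq:chi}
 \chi(s)=\varphi_u(s+\Theta)-\E\varphi_u(s+\Theta)
 +\frac1{2\pi\ii}\int_{\re z=x}e^{zs}\kappa_u(z)\eta(z)\dd z .
\end{equation}
By Lemma~\ref{lem:eta}, the integral does not depend on
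$x\ge p/2-\varepsilon$. We can write
$\chi(s)=u_0[\one\{s+\Theta>0\}-F(s)]+\chi^c(s)$, with $\chi^c$ locally
absolutely continuous. Take $x=p/2\pm\varepsilon$ and $x=p+1$, and use
$|\varphi_u(s)|+|\varphi_u'(s)|\le C_xe^{xs}$ for $s\ne0$. This gives a
variable $\Gamma$, with moments of all orders, such that
\begin{equation}\label{eq:envelope}
 |\chi(s)|,\ |(\chi^c)'(s)|\le\Gamma\min\{w(s),e^{(p+1)s}\}.
\end{equation}
Thus $\psi(s)=\E\chi(s)^2$ is continuous and at most $Cw(s)^2$. Put
\begin{equation}\label{eq:V}
 V(u)=\frac p{A(p)}\int_\R e^{-ps}\psi(s)\dd s<\infty.
\end{equation}
If $u(0)\ne0$, then $V(u)>0$. Otherwise $\chi$ would vanish at all rational
points almost surely, although it has a jump of size $u(0)$.

\begin{lemma}\label{lem:shot}
For real $u$ divisible by $Q$,
\[
 \Bigl|S_u(y)-\sum_v\chi_v(y-\tau_v)\Bigr|\le Cw(y),\qquad
 \|U_u(y)\|_{4,\Lambda}\le C\min(1,e^{\varepsilon y}).
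\]
\end{lemma}

\begin{proof}
The bilateral Laplace transform of $s\mapsto\E\varphi_u(s+\Theta)$ is
$u(1/z)A(z)/z$. Inversion and~\eqref{eq:transform} give
\[
 \sum_v\E[\varphi_u(y-\tau_v+\Theta_v)\mid\G_{v-1}]
 =\frac1{2\pi\ii}\int_{\re z=p+1}e^{zy}\kappa_u(z)M(z)\dd z.
\]
The series for $M$ can be integrated term by term on this line. Its $v$th
term gives the integral in $\chi_v(y-\tau_v)$. The function $\widehat R$ is
holomorphic on $\re z>0$ and bounded by $2m/\re z$. Moving the line to
$\re z=p/2\pm\varepsilon$ bounds its contribution by $Cw(y)$. The second
assertion follows from Burkholder's inequality, \eqref{eq:envelope}
and~\eqref{eq:wsum}.
\end{proof}

\begin{proposition}\label{prop:clt}
For real $u$ divisible by $Q$,
\[
 \frac{S_u(Y_n)}{\sqrt k}\convd N(0,V(u)),\qquad
 \frac1L\int_{-\infty}^{Y_n}U_u(y)^2\dd y\convp W_*V(u).
\]
\end{proposition}

\begin{proof}
Put $\ell=2+\lceil\log k\rceil$ and
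$y_n=\tau_\ell+\alpha\log\{k/(\ell A(p))\}$. Then $y_n$ is
$\G_{\ell-1}$-measurable, and $Y_n-y_n\to0$ almost surely. Define
\[
 G_n(h)=k^{-1/2}\sum_{v\ge\ell}\chi_v(y_n+h-\tau_v).
\]
The terms with $v<\ell$ in Lemma~\ref{lem:shot} contribute at most
$w(Y_n)\sum_{v<\ell}\Gamma_v=o_p(\sqrt k)$. Hence
$k^{-1/2}S_u(Y_n)=G_n(Y_n-y_n)+o_p(1)$.

By~\eqref{eq:lln}, $y_n-\tau_v=-\alpha\log\{A(p)v/k\}+o(1)$ uniformly in
$v\ge\ell$. Since $\psi\le Cw^2$, the predictable variance of $G_n(0)$
converges almost surely to
\[
 \int_0^\infty\psi\bigl(-\alpha\log\{A(p)t\}\bigr)\dd t=V(u).
\]
The sum of the conditional fourth moments of its terms is at most
$C_\omega w(y_n)^2/k\to0$. The martingale central limit theorem
\citep[\S3.2]{hh} gives $G_n(0)\convd N(0,V(u))$.

The first assertion now follows once we show that, for $0<\delta\le1$,
\begin{equation}\label{eq:modulus}
 \limsup_n\Bigl\|\sup_{|h|\le\delta}|G_n(h)-G_n(0)|\Bigr\|_{4,\Lambda}
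 \le C\sqrt\delta.
\end{equation}
The part of $G_n$ formed from $\chi^c$ has a derivative bounded in this norm,
by Burkholder's inequality and~\eqref{eq:envelope}. It contributes at most
$C\delta$. The other part is $u_0k^{-1/2}$ times a compensated count. By
Rosenthal's inequality and $F'\le Cw^2$, its increment over an interval of
length $h$ has fourth moment at most $C(h^2+h/k)$ on $\Omega_\Lambda$.
Subdivide $[-\delta,\delta]$ dyadically until the mesh lies in $[1/k,2/k)$.
The largest increment at level $i$ has norm at most
$C2^{i/4}(\delta2^{-i})^{1/2}$, and these bounds sum to $C\sqrt\delta$.
Between adjacent points of the finest grid, the count is monotone and its
compensator changes by $O(1)$. This proves~\eqref{eq:modulus}.

For the second assertion, the predictable variance
$e^{-py}\sum_v\psi(y-\tau_v)$ converges almost surely to $W_*V(u)$ as
$y\to\infty$, by the same Riemann-sum argument. Let $U^B(y)$ be the part of
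the localized sum $e^{-py/2}\sum_v\chi_v(y-\tau_v)$ with
$|\alpha\log v-y|\le B$, and let $V^B(y)$ be its predictable variance.
The omitted terms have $L^4$ norm at most $Ce^{-\varepsilon B}$ and
predictable variance at most $Ce^{-2\varepsilon B}$. The variables
$U^B(y)^2-V^B(y)$ are centered and bounded in $L^2$. By the martingale
property, they are uncorrelated at points more than $2B$ apart. Their average
over $[0,Y]$ therefore tends to zero in $L^2$. Letting $Y\to\infty$ and then
$B\to\infty$ gives $Y^{-1}\int_{-\infty}^YU_u^2\convp W_*V(u)$. The integral
is monotone in $Y$ and $Y_n/L\to1$, which finishes the proof.
\end{proof}

\subsection{The contribution of the zeros}
Let $u$ be any polynomial. For $z\in\Z\cup\{p\}$ and $1\le a\le\nu_z$, let
$c_{z,a}(u)$ be the coefficient of $(\zeta-z)^{-a}$ in the Laurent expansion
of $u(1/\zeta)/Q(1/\zeta)$ at $z$. Subtracting these principal parts leaves
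a rational function that is bounded at infinity and has no pole except at
zero. It equals $u^\circ(1/\zeta)$ for a polynomial $u^\circ$, which depends
linearly on $u$ and is real when $u$ is real. Comparing Laplace transforms
of left-continuous functions gives
\begin{equation}\label{eq:decomposition}
 S_u=S_{Qu^\circ}+\sum_{z,a}c_{z,a}(u)S_{z,a},\qquad
 S_{z,a}(y)=\int_{-\infty}^y\frac{(y-s)^{a-1}}{(a-1)!}e^{z(y-s)}S_Q(s)\dd s.
\end{equation}
Note that $\kappa_Q(z)\ne0$ for $z\in\Z\cup\{p\}$, because $A$ has no zeros.

We will twice replace the birth times by their limits. Let $\re z\ge p/2$,
$\ell\to\infty$ and $\ell\le\ell'\le\infty$, and suppose that
$s^2=\sum_{v=\ell}^{\ell'}v^{-2\alpha\re z}$ is finite. Then
\begin{equation}\label{eq:replace}
 \sup_{\ell\le j\le\ell'}\Bigl|\sum_{v=\ell}^j
 (e^{-z\tau_v}-W^{\alpha z}v^{-\alpha z})\eta_v(z)\Bigr|=o_p(s).
\end{equation}
Indeed, $g_v=v^{\alpha z}e^{-z\tau_v}$ is predictable and tends to
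$W^{\alpha z}$. The martingale
$\sum_{v=\ell}^j(g_v-g_\ell)v^{-\alpha z}\eta_v(z)$ has predictable variance
$o_p(s^2)$, so its supremum is $o_p(s)$ by stopping and Doob's inequality.
The remaining term is $(g_\ell-W^{\alpha z})O_p(s)$.

\begin{lemma}\label{lem:atom}
Let $z_1,\ldots,z_r\in\Z$ be distinct and have a common real part $x>p/2$.
For every nonzero vector $(a_j)\in\mathbb C^r$, the law of
$\Xi=\sum_ja_jM(z_j)W^{-\alpha z_j}$ has no atoms.
\end{lemma}

\begin{proof}
Define $M^{(\ell)}$ by restricting the sum in $M$ to $v<\ell$ and the
integral $\widehat R$ to $t<\tau_\ell$. Put
$W_\ell=\max[M^{(\ell)}(p)/\{p\Phi'(p)\},1/\ell]$, and define $\Xi_\ell$ as
$\Xi$ with $M^{(\ell)}$ and $W_\ell$ in place of $M$ and $W$. These variables
are $\G_{\ell-1}$-measurable. The omitted part of $\widehat R(z)$ is
$O_p(\ell^{-\alpha\re z})$. By~\eqref{eq:replace},
$W-W_\ell=O_p(\ell^{-1/2})$. This is negligible compared with
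$s_\ell=\ell^{1/2-\alpha x}$, because $x<p$. Using~\eqref{eq:replace} again,
\[
 \Xi=\Xi_\ell+\Delta_\ell+o_p(s_\ell),\qquad
 \Delta_\ell=\sum_{v\ge\ell}\sum_ja_jv^{-\alpha z_j}\eta_v(z_j).
\]
The variable $\Delta_\ell$ is independent of $\G_{\ell-1}$, and
$\E|\Delta_\ell|^4\le Cs_\ell^4$. The functions $t^{-\alpha z_j}$ are linearly
independent on $[1,2]$. For large $\ell$, the terms with $\ell\le v\le2\ell$
therefore give
\[
 \E|\Delta_\ell|^2\ge C^{-1}s_\ell^2\sum_j|a_j|^2\E|\eta(z_j)|^2,
\]
and the last sum is positive by Lemma~\ref{lem:eta}. Apply the
Paley--Zygmund inequality to the difference of two independent copies of
$\Delta_\ell$. It yields $c_0>0$ with
$\sup_{\xi\in\mathbb C}\PP(|\Delta_\ell-\xi|\le c_0s_\ell)\le1-c_0$.
For $E=\{\Xi=\xi\}$, choose $E_\ell\in\G_{\ell-1}$ with
$\PP(E\triangle E_\ell)\to0$. Then
\[
 \PP(E)\le\PP\bigl(E_\ell,\ |\Delta_\ell-\xi+\Xi_\ell|\le c_0s_\ell\bigr)+o(1)
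 \le(1-c_0)\PP(E)+o(1),
\]
so $\PP(E)=0$.
\end{proof}

\begin{lemma}\label{lem:modes}
Let $z\in\Z\cup\{p\}$ and $1\le a\le\nu_z$.
\begin{enumerate}
\item[(a)] If $\re z>p/2$, there is almost surely a polynomial $\Pi_{z,a}$
of degree $a-1$, with leading coefficient $\kappa_Q(z)M(z)/(a-1)!\ne0$, such
that $e^{-zy}S_{z,a}(y)-\Pi_{z,a}(y)\to0$ exponentially fast as $y\to\infty$.
\item[(b)] If $\re z=p/2$, put
\[
 B_{z,a}(y)=\sum_{v\le e^{py}}\frac{(y-\alpha\log v)^{a-1}}{(a-1)!}
 v^{-\alpha z}\eta_v(z).
\]
As $Y\to\infty$,
\[
 \sup_{y\le Y}|e^{-zy}S_{z,a}(y)-\kappa_Q(z)W^{\alpha z}B_{z,a}(y)|
 =o_p(Y^{a-1/2}).
\]
The processes $t\mapsto Y^{1/2-a}B_{z,a}(Yt)$, $1\le a\le\nu_z$, converge
jointly in law, uniformly on compact sets, to the $(a-1)$-fold integrals of
a nonzero real or complex Brownian motion.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:shot}, almost surely
$\int e^{-xs}|S_Q(s)|\dd s<\infty$ for all $x>p/2$. Extending the integral
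in~\eqref{eq:decomposition} to $\R$ therefore changes $e^{-zy}S_{z,a}(y)$ by
an exponentially small amount and turns it into a polynomial.
By~\eqref{eq:transform} and analytic continuation,
\[
 \int_\R e^{-\zeta s}S_Q(s)\dd s
 =\frac{Q(1/\zeta)}\zeta M_0(\zeta)+\kappa_Q(\zeta)M(\zeta),
 \qquad\re\zeta>p/2.
\]
At $\zeta=z$ this equals $\kappa_Q(z)M(z)$. It is nonzero by
Lemma~\ref{lem:atom} if $z\ne p$, and because $W>0$ if $z=p$.

(b) Take $u=Q$ in~\eqref{eq:chi}. Since $Q(1/z)=0$, Fourier inversion gives
$\int_\R e^{-zs}\chi(s)\dd s=\kappa_Q(z)\eta(z)$. Integrate the representation
of Lemma~\ref{lem:shot} term by term, as~\eqref{eq:envelope} allows. Up to a
bounded remainder,
\[
 e^{-zy}S_{z,1}(y)-\kappa_Q(z)\sum_{v\le e^{py}}e^{-z\tau_v}\eta_v(z)
\]
is a martingale sum whose $v$th term has modulus at most
$C\Gamma_vv^{-1/2}e^{-\varepsilon|y-\alpha\log v|}$ on $\Omega_\Lambda$. It is
therefore bounded in $\|\cdot\|_{4,\Lambda}$, uniformly in $y$. So is its
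oscillation over a unit interval, by Lemma~\ref{lem:shot} for the first term
and Doob's inequality for the second. Its supremum over $y\le Y$ is thus
$O_p(Y^{1/4})$. Now apply~\eqref{eq:replace} with $\ell=\lceil Y\rceil$ and
$\ell'=\lfloor e^{pY}\rfloor$. The terms with $v<\ell$ contribute
$O_p(\sqrt{\log Y})$. This proves the approximation for $a=1$. Repeated
integration proves it for all $a$, since both sides vanish near $-\infty$.

The process $B_{z,1}$ has independent centered increments, and the fourth
moments of its terms are summable. Also
$\E|B_{z,1}(y)|^2\sim py\,\E|\eta(z)|^2$, where $\E|\eta(z)|^2>0$ by
Lemma~\ref{lem:eta}. The process is real if $z$ is real, and otherwise
$\E B_{z,1}(y)^2=O(1)$. The invariance principle under Lyapunov's condition,
followed by integration, gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hill}]
Take $u(\lambda)=\lambda-\alpha$. By~\eqref{eq:reduction},
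$k(\widehat\alpha_n-\alpha)=S_u(Y_n)+o(\sqrt k)$. If $\Z=\emptyset$, then
$u=Q$, and Proposition~\ref{prop:clt} proves~(i).

Otherwise $u/Q=1/Q_0$, so $c_{p,1}(u)=0$ and $c_{z,\nu_z}(u)\ne0$ for
$z\in\Z$. In~\eqref{eq:decomposition}, $S_{Qu^\circ}(Y_n)=O_p(\sqrt k)$. By
Lemma~\ref{lem:modes}, the leading terms are those with $z\in\Z_*$ and
$a=\nu$. Since $e^{zY_n}=(k/W_*)^{\alpha z}\{1+o(1)\}$, part~(a) of that
lemma proves~(iii) with
\[
 C_z=c_{z,\nu}(u)\kappa_Q(z)\frac{\alpha^{\nu-1}}{(\nu-1)!}
 M(z)W_*^{-\alpha z}.
\]

If $\sigma=p/2$, part~(b) allows us to replace $B_{z,\nu}(Y_n)$ by
$B_{z,\nu}(L)$, and the powers of $W$ cancel. Hence there are deterministic
$\gamma_z\ne0$, with $\gamma_{\bar z}=\overline{\gamma_z}$, such that
\[
 \sqrt k(\widehat\alpha_n-\alpha)
 =\sum_{v\le k}\frac{\log^{\nu-1}(k/v)}{\sqrt v}
 \sum_{z\in\Z_*}\gamma_z(k/v)^{\ii\alpha\im z}\eta_v(z)+o_p(L^{\nu-1/2}).
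\]
The terms indexed by $v$ are real, independent and centered. For fixed real
$t\ne0$, summation by parts gives
$\sum_{v\le k}v^{-1+\ii t}\log^{2\nu-2}(k/v)=O(L^{2\nu-2})$. The variance of
the sum is therefore asymptotic to
$(2\nu-1)^{-1}(\log k)^{2\nu-1}\sum_z|\gamma_z|^2\E|\eta(z)|^2$. The fourth
moments sum to $O(L^{4\nu-4})$, so Lyapunov's theorem proves~(ii).

In case~(iii), every subsequence has a further subsequence on which the
phases $k^{\ii\alpha\im z}$ converge. The normalized error then has a limit
without atoms, by Lemma~\ref{lem:atom}. The limit in~(ii) also has no atoms.
In both cases the error has a larger scale than $k^{-1/2}$, and the final
assertion follows.
\end{proof}

\subsection{The fitted polynomial and the studentized limit}
For a complex polynomial $u$, put
$\|u\|_*^2=\int_{-\infty}^{Y_n}|U_u(y)|^2\dd y$. By~\eqref{eq:integration},
$U_{\lambda u}$ is the convolution of $U_u$ with $e^{-ps/2}\one\{s>0\}$.
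Young's inequality and Proposition~\ref{prop:clt} give
\begin{equation}\label{eq:young}
 \|\lambda u\|_*\le2\alpha\|u\|_*,\qquad\|Q\|_*=O_p(\sqrt L).
\end{equation}

\begin{lemma}\label{lem:form}
Almost surely, uniformly over real polynomials of bounded degree,
\begin{equation}\label{eq:equivalence}
 C_\omega^{-1}\|u\|_*-|u|\,o(\sqrt L)\le\sqrt{L\,\Sigma_n(u)}
 \le C_\omega\|u\|_*+|u|\,o(\sqrt L).
\end{equation}
For each real $u$ divisible by $Q$, $\Sigma_n(u)\convp V(u)$.
\end{lemma}

\begin{proof}
Put $Y_n^0=\tau_n-\log D_{(1)}$. A change of variables in~\eqref{eq:Sigma}
gives
\[
 \Sigma_n(u)=\frac1{Y_n-Y_n^0}\int_{Y_n^0}^{Y_n}
 \frac{S_u^n(y)^2}{S_1^n(y)}\dd y .
\]
The functions $S_u^n$ vanish up to $Y_n^0$, and $S_1^n\ge1$ after it.
By~\eqref{eq:close} and~\eqref{eq:lln}, $Y_n^0$ is almost surely bounded.
For the same reason, $e^{-py}S_1^n(y)$ lies between $1/C_\omega$ and
$C_\omega$ on $(Y_n^0,Y_n]$, and it tends to $W_*$ as $y\to\infty$, uniformly
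over large $n$ with $y\le Y_n$. Finally, $S_u^n$ and $S_u$ vanish below a
random point that does not depend on $n$, so~\eqref{eq:close} gives
\[
 \int_{-\infty}^{Y_n}e^{-py}|S_u^n-S_u|^2\dd y
 \le C_\omega|u|^2(1+\epsilon_n^2L).
\]
These facts prove~\eqref{eq:equivalence}. With Proposition~\ref{prop:clt},
they also prove the convergence.
\end{proof}

The next lemma shows that no polynomial of degree less than $q$ can make
$\Sigma_n$ small through cancellation between different zeros. Put
\[
 t_{z,a}=\begin{cases}L^{-a},&\re z=p/2,\\
 L^qk^{1/2-\alpha\re z},&\re z>p/2.\end{cases}
\]

\begin{lemma}\label{lem:lower}
With probability tending to one, all polynomials $u$ of degree less than $q$
satisfy
\[
 |u|\le O_p(1)L^{-1}\|u\|_*,\qquad|c_{z,a}(u)|\le O_p(1)t_{z,a}\|u\|_*,
\]
where the $O_p(1)$ terms do not depend on $u$.
\end{lemma}

\begin{proof}
Fix $z\in\Z\cup\{p\}$. We first show that, uniformly over complex vectors
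$(c_a)$,
\begin{equation}\label{eq:one-zero}
 \max_a\frac{|c_a|}{t_{z,a}}\le O_p(1)\Bigl\{\int_{-\infty}^{Y_n}e^{-py}
 \Bigl|\sum_{a=1}^{\nu_z}c_aS_{z,a}(y)\Bigr|^2\dd y\Bigr\}^{1/2}.
\end{equation}
If $\re z>p/2$, restrict the integral to $[Y_n-1,Y_n]$. There
$|e^{(z-p/2)y}|$ has order $k^{\alpha\re z-1/2}$. By
Lemma~\ref{lem:modes}(a), the $\Pi_{z,a}$ form a basis of the polynomials of
degree less than $\nu_z$. Translation by $Y_n$ and its inverse have norm
$O(L^{\nu_z-1})$ on that space. The $L^2$ norm of $\sum_ac_a\Pi_{z,a}$ on the
interval is therefore at least $\max_a|c_a|/(C_\omega L^q)$. The
approximation errors are exponentially small in $L$, so~\eqref{eq:one-zero}
follows.

If $\re z=p/2$, restrict the integral to $[0,L/2]$ and substitute $y=Lt$.
We obtain a quadratic form in $(c_aL^a)_a$. By Lemma~\ref{lem:modes}(b), its
matrix divided by $|\kappa_Q(z)|^2W$ converges in law to the Gram matrix in
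$L^2[0,1/2]$ of a Brownian motion and its iterated integrals. These functions
are almost surely linearly independent, because Brownian motion is not
differentiable. This proves~\eqref{eq:one-zero}.

By Hermite interpolation, choose a polynomial $g_z$ such that
$g_z(1/\zeta)-1$ vanishes to order at least $\nu_z$ at $z$, and
$g_z(1/\zeta)$ vanishes to order at least $\nu_{z'}$ at every other
$z'\in\Z\cup\{p\}$. Then~\eqref{eq:decomposition} gives
\[
 \sum_ac_{z,a}(u)S_{z,a}=S_{g_zu}-S_{Q(g_zu)^\circ}.
\]
By~\eqref{eq:young}, $\|g_zu\|_*\le C\|u\|_*$ and
$\|Q(g_zu)^\circ\|_*\le|u|\,O_p(\sqrt L)$. Thus~\eqref{eq:one-zero} yields
\[
 |c_{z,a}(u)|\le O_p(1)t_{z,a}(\|u\|_*+\sqrt L|u|).
\]
All the $c_{z,a}(u)$ vanish only if $Q$ divides $u$. Since $\deg u<q$, it
follows that $|u|\le C\max_{z,a}|c_{z,a}(u)|$. As $t_{z,a}\le C/L$, we get
$|u|\le O_p(L^{-1})\|u\|_*+O_p(L^{-1/2})|u|$. This gives the first
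assertion. Substituting it in the preceding display gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:form} and~\ref{lem:lower}, with probability tending to
one, $\Sigma_n(u)\ge L^{3/4}|u|^2$ for all real $u$ of degree less than $q$.
On the other hand, $\Sigma_n(Q)=O_p(1)$. Hence, with probability tending to
one, $\widehat q=q$ and the minimizer $\widehat Q$ exists and is unique. We
work on this event and put $E=\widehat Q-Q$.

The minimizer is $\Sigma_n$-orthogonal to the polynomials of degree less than
$q$, so $\Sigma_n(E)\le\Sigma_n(Q)=O_p(1)$. The same two lemmas give
\begin{equation}\label{eq:E}
 \|E\|_*=O_p(\sqrt L),\qquad|E|=O_p(L^{-1/2}),\qquad
 c_{z,a}(E)=O_p(\sqrt L\,t_{z,a}).
\end{equation}
Thus $\widehat Q\convp Q$. The root $\alpha$ of $Q$ is simple and is the
unique root maximizing $\re(1/\lambda)$. It follows that $\widehat\lambda$ is
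unique and real with probability tending to one, that
$\widehat\lambda\convp\alpha$, and that $\widehat Q_0\convp Q_0$.

Set $\widehat u=(\lambda-\alpha)\widehat Q_0^2$. Then
$\widehat u\convp QQ_0$ and $\widehat u^\circ\convp Q_0$. By
Lemma~\ref{lem:reduction},
\begin{equation}\label{eq:ratio}
 \widetilde\alpha_n-\alpha=\frac{\av{\widehat u}}{\av{\widehat Q_0^2}},\qquad
 \av{\widehat Q_0^2}\convp Q_0(\alpha)^2>0.
\end{equation}
We claim that
\begin{equation}\label{eq:cancel}
 \sup_{y\le Y_n}|U_{\widehat u}(y)-U_{Q\widehat u^\circ}(y)|\convp0.
\end{equation}
We bound the terms of~\eqref{eq:decomposition}. First,
$c_{p,1}(\widehat u)=0$ because $\widehat u(\alpha)=0$. For $z\in\Z$, write
\[
 \frac{\widehat u}Q=\frac{\lambda-\alpha}{(\lambda-\widehat\lambda)^2}
 \Bigl(Q+2E+\frac{E^2}Q\Bigr).
\]
The first factor and its derivatives are $O_p(1)$ at $\lambda=1/z$, and only
$E^2/Q$ has a pole there. Hence $c_{z,a}(\widehat u)$ is a combination, with
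$O_p(1)$ coefficients, of the products $E_iE_j$ with $i+j\le\nu_z-a$. Here
$E_i$ is the $i$th Taylor coefficient of $E(1/\zeta)$ at $z$. Since
$Q(1/\zeta)$ vanishes to order $\nu_z$, each $E_i$ with $i<\nu_z$ is a fixed
combination of the $c_{z,a'}(E)$ with $a'\ge\nu_z-i$.

If $\re z=p/2$, then~\eqref{eq:E} gives $E_i=O_p(L^{1/2-\nu_z+i})$. Together
with Lemma~\ref{lem:modes}(b), this yields
\[
 c_{z,a}(\widehat u)=O_p(L^{1-\nu_z-a}),\qquad
 \sup_{y\le Y_n}e^{-py/2}|S_{z,a}(y)|=O_p(L^{a-1/2}).
\]
If $\re z>p/2$, then~\eqref{eq:E} and Lemma~\ref{lem:modes}(a) yield
\[
 c_{z,a}(\widehat u)=O_p(L^{2q+1}k^{1-2\alpha\re z}),\qquad
 \sup_{y\le Y_n}e^{-py/2}|S_{z,a}(y)|=O_p(L^qk^{\alpha\re z-1/2}).
\]
In both cases the product tends to zero, which proves~\eqref{eq:cancel}.

By Proposition~\ref{prop:clt} and Lemma~\ref{lem:form},
$k^{-1/2}S_{\lambda^jQ}(Y_n)$ and $\Sigma_n(\lambda^jQ)$ are $O_p(1)$ for each
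$j$. We may therefore replace $Q\widehat u^\circ$ by $QQ_0$ in both
functionals. Equations~\eqref{eq:reduction}, \eqref{eq:equivalence}
and~\eqref{eq:cancel} then give
\[
 \sqrt k\,\av{\widehat u}=k^{-1/2}S_{QQ_0}(Y_n)+o_p(1)\convd N(0,V(QQ_0)),
 \qquad\Sigma_n(\widehat u)\convp V(QQ_0).
\]
By~\eqref{eq:ratio},
\[
 \sqrt k(\widetilde\alpha_n-\alpha)\convd N(0,\widetilde V_f),\qquad
 \widetilde V_f=\frac{V(QQ_0)}{Q_0(\alpha)^4},
\]
and $\widetilde V_f>0$ because $Q(0)Q_0(0)\ne0$.

It remains to replace $\alpha$ by $\widetilde\alpha_n$ in
$\Sigma_n(\widehat u)$. Since $|S_u(y)|\le C_\omega|u|e^{py}$ for $u$ of
bounded degree, \eqref{eq:equivalence} gives
$\Sigma_n(\widehat Q_0^2)=O_p(k/L)$. Hence
$\Sigma_n((\widetilde\alpha_n-\alpha)\widehat Q_0^2)=O_p(1/L)$. The triangle
inequality for $\sqrt{\Sigma_n}$ gives $\widetilde V_n\convp\widetilde V_f$,
and the studentized limit follows. If $\Z=\emptyset$, then $q=1$ and
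$\widehat Q_0=Q_0=1$ with probability tending to one. This proves the last
assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Put $k_n=\lfloor\{A(p)n\}^{\alpha\gamma/(1+\alpha\gamma)}\rfloor$. Since
$\gamma<2(1-\beta)$, the sequence $\lfloor tk_n\rfloor$
satisfies~\eqref{eq:rate} for every $t>0$. By Lemma~\ref{lem:reduction},
$D_{(\lfloor tk_n\rfloor+1)}^\gamma\sim t^{-\alpha\gamma}k_n$ almost surely.
Monotonicity gives $\widehat k/k_n\to1$ almost surely. The proof of
Lemma~\ref{lem:reduction} is pathwise, so~\eqref{eq:reduction} holds for
$\widehat k$, and its first limit also holds with $k_n$ inside the logarithm.
The remaining arguments depend on the random threshold only through these
relations. They apply with $k_n$ in the definitions of $L$, $\ell$ and $y_n$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The $k$ largest degrees belong mostly to vertices with labels of order $k$.
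They record the fluctuations of the total weight at the time when those
vertices were born, and later growth does not average these fluctuations out.
A zero $z$ of $\Phi$ with $\re z>p/2$ produces a relative fluctuation of
order $k^{\alpha\re z-1}$, which exceeds the sampling error $k^{-1/2}$. For
convex rules, the secondary zeros lie to the left of $1$, the growth rate of
a single degree in continuous time, but they can approach it. The comparison
of $1$ with $p/2$ explains the transition at $p=2$.

The limits are proved for fixed $f$ and $m$, and we do not claim uniform
coverage over the class. The form $\Sigma_n$ averages over only $O(\log k)$
scales. The standard error may therefore be imprecise at moderate $k$, and
zeros near the line $\re z=p/2$ may be hard to classify. We have not studied
the finite-sample performance or the efficiency of the estimator. We also do
not know whether the inequality $V_f<\alpha^2$ of \citet{wanga} extends to
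all convex rules with $p\ge2$. The intervals of Theorem~\ref{thm:main} do not
depend on that question.

\appendix
\section{Estimates for one vertex}\label{sec:tools}

\begin{lemma}\label{lem:theta}
The limit $\Theta$ exists almost surely. The function $A$ is holomorphic and
has no zeros on $\re z>0$. On closed vertical strips in this half-plane, it
decays faster than any power of $|\im z|$. For all $r\ge2$ and $x>0$, there
is a constant $C$ such that, for all $d\ge m$ and $s\in\R$,
\begin{gather*}
 \Bigl\|\sup_{d'\ge d}|\Theta_{d'}-\Theta|\Bigr\|_r\le Cd^{b-1},\qquad
 \PP(\Theta^*\ge s)\le Ce^{-xs},\\
 F(s)+F'(s)\le Ce^{xs},\qquad|F_d(s)-F(s)|\le Cd^{\beta-1}e^{xs}.
\end{gather*}
\end{lemma}

\begin{proof}
The time $T_d$ is a sum of independent exponential variables with rates
$f(m),\ldots,f(d)$. By~\eqref{eq:f}, $\E\Theta_d$ converges with error
$O(d^{\beta-1})$. By the inequalities of Doob and Burkholder, the centered
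partial sums beyond $d$ have a supremum with $L^r$ norm $O(d^{-1/2})$. This
proves convergence and the first bound. Put
$A_d(z)=\E e^{z\Theta_d}=d^zP_{d+1}(z)$. The sequence $A_d(x)$ is bounded, and
$e^{x\Theta_d}/A_d(x)$ is a martingale of mean one. Doob's inequality gives
the second bound, and dominated convergence gives $A_d\to A$.

On $\re z=x$, Taylor's formula and~\eqref{eq:f} give
\[
 \frac{A_{d-1}(z)}{A_d(z)}=(1-1/d)^z\Bigl(1+\frac z{f(d)}\Bigr)
 =1+O\{(1+|z|)^3d^{\beta-2}\}.
\]
The errors are summable, so $A(z)\ne0$. Also
\[
 |A_d(z)|=A_d(x)\prod_{i=m}^d\frac{f(i)+x}{|f(i)+z|}
 \le C_j(1+|z|)^{-j},\qquad d\ge m+j,
\]
locally uniformly in $x$. This proves the decay of $A$. The two displays also
give $|A_d(z)-A(z)|\le Cd^{\beta-1}(1+|z|)^{-2}$ for $d\ge m+5$. The bilateral
Laplace transforms of $F_d$ and $F$ are $A_d(z)/z$ and $A(z)/z$. Inversion on
$\re z=x$ proves the last two bounds for $d\ge m+5$. For smaller $d$, use
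$F_d(s)\le A_d(x)e^{xs}$.
\end{proof}

\begin{lemma}\label{lem:eta}
Almost surely, $\eta$ is holomorphic on $\re z>b$. For $x>b$, the variable
$\sup_{\re z\ge x}|\eta(z)|/|z|^2$ has moments of all orders. For $\re z>1$,
\begin{equation}\label{eq:Xhat}
 z(z-1)\int_0^\infty e^{-zt}X(t)\dd t=2m(z-1)-\Phi(z)+\eta(z).
\end{equation}
Moreover, $\Phi(1)=-A(1)<0$, and $\E|\eta(z)|^2>0$ at every zero of $\Phi$
with $\re z>b$.
\end{lemma}

\begin{proof}
The definition of $\Theta_d$ gives $X(t)\le m+e^{t+\Theta^*}$ and
$e^{-t}X(t)\to e^\Theta$. Write
\[
 J(t)=\Bigl\{X(t)-\int_0^tf(X(s))\dd s\Bigr\}+\int_0^t\{f(X(s))-X(s)\}\dd s.
\]
The first term is a martingale with quadratic variation $X(t)-m$, so its
$L^r$ norm is $O(e^{t/2})$. By~\eqref{eq:f}, the second term has $L^r$ norm
$O(e^{bt})$. Hence $\|J(t)\|_r\le C_re^{bt}$, which proves the first two
assertions.

For $\re z>1$, the left side of~\eqref{eq:Xhat} equals
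$\widehat J(z):=z^2\int_0^\infty e^{-zt}J(t)\dd t$. Since
$\E e^{-zT_d}=P_{d+1}(z)$, its mean is $(z-1)\{m+\rho(z)\}$. By
\eqref{eq:Phi-rho}, this is $2m(z-1)-\Phi(z)$, which proves~\eqref{eq:Xhat}.
The formula for $\E\widehat J$ extends analytically to $\re z>b$. Letting
$z\downarrow1$ gives $\widehat J(1)=e^\Theta$, so $\Phi(1)=-A(1)$.

Splitting the integral at the first jump time $T_m$ gives
$\widehat J(z)-m(z-1)=e^{-zT_m}\xi(z)$, with $\xi(z)$ independent of $T_m$.
This holds first for $\re z>1$, and then for $\re z>b$ by continuation. At a
zero of $\Phi$ we have $z\ne1$, and the left side has mean $m(z-1)\ne0$. If
$\eta(z)=0$ almost surely, then $e^{-zT_m}\xi(z)$ is a nonzero constant. This
makes $T_m$ a function of $|\xi(z)|$, contradicting their independence.
\end{proof}

\section{Zeros for convex and monotone rules}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
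(a) The increments of a convex $f$ satisfying~\eqref{eq:f} increase to one,
so it suffices to treat the case $f(d+1)-f(d)\le1$. Put $\mu(t)=\E f(X(t))$.
Then
\[
 \mu'(t)=\E\bigl[f(X(t))\{f(X(t)+1)-f(X(t))\}\bigr]\le\mu(t).
\]
Thus $e^{-t}\mu(t)$ is nonincreasing, and its limit is $A(1)>0$ by dominated
convergence. Since $\mu$ is the derivative of $\E X$, we have
$\rho(z)=\int_0^\infty e^{-zt}\mu(t)\dd t$ for $\re z>1$. Let $z=x+\ii\theta$
with $x>1$ and $\theta>0$. The function $e^{-xt}\mu(t)-A(1)e^{-(x-1)t}$ is
nonnegative, nonincreasing and integrable, so its sine transform is
nonnegative. Therefore
\[
 \im\frac{\Phi(z)}{z-1}=\int_0^\infty e^{-xt}\mu(t)\sin(\theta t)\dd t
 \ge\frac{A(1)\theta}{|z-1|^2}>0.
\]
The lower bound extends to $x=1$ by continuity. Hence $\Phi$ has no nonreal
zero in $\re z\ge1$. By~\eqref{eq:Phi-rho} and $\Phi(1)<0$, its only real
zero there is $p$.

For (b) and (c), take an integer $K\ge1$ and $0<a\le r$. Let $f(d)=a$ for
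$d<m+K$, and $f(d)=r+d-m-K$ for $d\ge m+K$. Put $s(z)=a/(a+z)$. Then
$P_{m+j}=s^j$ for $j\le K$. The affine case of~\eqref{eq:Phi-rho} gives
$\sum_{d>m+K}P_d=s^Kr/(z-1)$. Hence, for $\re z>0$,
\begin{equation}\label{eq:example}
 \Phi(z)=(z-1)\Bigl[m-\frac az\{1-s(z)^K\}\Bigr]-rs(z)^K.
\end{equation}

(b) Take $r=a$, so that $f$ is convex and
$z\Phi(z)=(z-1)(mz-a)-as(z)^K$. Given $p\in(1,2)$, the intermediate value
theorem provides $a=a_K\in(0,mp)$ with $\Phi(p)=0$. The tail exponent is then
$p$. Since $s(p)\le m/(m+1)$, we have $a_K\to mp$ as $K\to\infty$. Fix $x$
with $\max(p/2,1-\epsilon)<x<1$. Then $x\Phi(x)\to m(x-1)(x-p)>0$, whereas
$\Phi(1)<0$. For large $K$, there is a zero in $(x,1)$.

(c) Given $p>1$, $K$ and a small $a$, choose $r$ so that~\eqref{eq:example}
vanishes at $p$. As $a\downarrow0$, we have $r\to\infty$, so $f$ is
nondecreasing. Also $\Phi$ converges locally uniformly on $\re z>0$ to
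\[
 \Phi_K(z)=m\{z-1-(p-1)(p/z)^K\}.
\]
As $K\to\infty$, $\Phi_K(pe^{\zeta/K})\to m(p-1)(1-e^{-\zeta})$ locally
uniformly in $\zeta$, and the limit vanishes at $2\pi\ii$. By Hurwitz's
theorem, $\Phi_K$ has nonreal zeros $z_K\to p$. Fix $K$ with
$\re z_K>\max(p/2,p-\epsilon)$. By the same theorem, $\Phi$ has a nonreal
zero satisfying this inequality when $a$ is small.
\end{proof}

For the example in the introduction, take $m=a=r=1$ and $K=4$, so that
$f(d)=\max(1,d-4)$. Then $z\Phi(z)=(z-1)^2-(1+z)^{-4}$, and
\[
 \Phi(z)=\frac{(z^3+z^2-z-2)(z^2+z-1)}{(1+z)^4}.
\]
The cubic has the root $p\in(1.20,1.21)$ and two roots with negative real
part. The quadratic has the positive root $\sigma=(\sqrt5-1)/2>0.618>p/2$.
Thus $\Z=\{\sigma\}$, and $k^{1-\sigma/p}(\widehat\alpha_n-\alpha)$ converges
in probability to an almost surely nonzero random variable. In
Theorem~\ref{thm:main}, $\widehat q=2$ with probability tending to one.

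\setlength{\bibsep}{2pt}
\begin{thebibliography}{99}
\bibitem[Athreya et~al.(2008)]{ags}
Athreya, K.~B., Ghosh, A.~P. and Sethuraman, S. (2008). Growth of
preferential attachment random graphs via continuous-time branching
processes. \emph{Proc. Indian Acad. Sci. Math. Sci.} 118, 473--494.
\bibitem[Barab\'asi and Albert(1999)]{ba}
Barab\'asi, A.-L. and Albert, R. (1999). Emergence of scaling in random
networks. \emph{Science} 286, 509--512.
\bibitem[Chan and Wei(1988)]{cw}
Chan, N.~H. and Wei, C.~Z. (1988). Limiting distributions of least squares
estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16,
367--401.
\bibitem[Cirkovic et~al.(2024)]{cwc}
Cirkovic, D., Wang, T. and Cline, D.~B.~H. (2024). On tail inference in
scale-free inhomogeneous random graphs. arXiv:2410.22703.
\bibitem[Dekkers et~al.(1989)]{deh}
Dekkers, A.~L.~M., Einmahl, J.~H.~J. and de~Haan, L. (1989). A moment
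estimator for the index of an extreme-value distribution.
\emph{Ann. Statist.} 17, 1833--1855.
\bibitem[Drees(2003)]{drees}
Drees, H. (2003). Extreme quantile estimation for dependent data, with
applications to finance. \emph{Bernoulli} 9, 617--657.
\bibitem[Freedman(1975)]{freedman}
Freedman, D.~A. (1975). On tail probabilities for martingales.
\emph{Ann. Probab.} 3, 100--118.
\bibitem[Gao and van~der Vaart(2017)]{gva}
Gao, F. and van~der Vaart, A. (2017). On the asymptotic normality of
estimating the affine preferential attachment network models with random
initial degrees. \emph{Stochastic Process. Appl.} 127, 3754--3775.
\bibitem[Gao and van~der Vaart(2021)]{gvb}
Gao, F. and van~der Vaart, A. (2021). Statistical inference in parametric
preferential attachment trees. arXiv:2111.00832.
\bibitem[Hall and Heyde(1980)]{hh}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its
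Application}. Academic Press.
\bibitem[Hill(1975)]{hill}
Hill, B.~M. (1975). A simple general approach to inference about the tail of
a distribution. \emph{Ann. Statist.} 3, 1163--1174.
\bibitem[Iksanov et~al.(2024)]{ikm}
Iksanov, A., Kolesko, K. and Meiners, M. (2024). Asymptotic fluctuations in
supercritical Crump--Mode--Jagers processes. \emph{Ann. Probab.} 52.
arXiv:2109.00867.
\bibitem[Janson(2004)]{janson}
Janson, S. (2004). Functional limit theorems for multitype branching
processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.} 110,
177--245.
\bibitem[Janson and Neininger(2008)]{jn}
Janson, S. and Neininger, R. (2008). The size of random fragmentation trees.
\emph{Probab. Theory Related Fields} 142, 399--442.
\bibitem[Korevaar(2004)]{korevaar}
Korevaar, J. (2004). \emph{Tauberian Theory: A Century of Developments}.
Springer.
\bibitem[Krapivsky and Redner(2001)]{kr}
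Krapivsky, P.~L. and Redner, S. (2001). Organization of growing random
networks. \emph{Phys. Rev. E} 63, 066123.
\bibitem[Lai and Wei(1983)]{lw}
Lai, T.~L. and Wei, C.~Z. (1983). Asymptotic properties of general
autoregressive models and strong consistency of least-squares estimates of
their parameters. \emph{J. Multivariate Anal.} 13, 1--23.
\bibitem[Rudas et~al.(2007)]{rtv}
Rudas, A., T\'oth, B. and Valk\'o, B. (2007). Random trees and general
branching processes. \emph{Random Structures Algorithms} 31, 186--202.
\bibitem[Wan et~al.(2020)]{wan}
Wan, P., Wang, T., Davis, R.~A. and Resnick, S.~I. (2020). Are extreme value
estimation methods useful for network data? \emph{Extremes} 23, 171--195.
\bibitem[Wang(2026a)]{wanga}
Wang, T. (2026a). Asymptotic normality of the Hill estimator in linear
preferential attachment. arXiv preprint, October 2026.
\bibitem[Wang(2026b)]{wangb}
Wang, T. (2026b). Automatic threshold selection leaves finite-degree bias in
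network power-law fits. arXiv:2611.16817.
\bibitem[Wang and Resnick(2019)]{wr}
Wang, T. and Resnick, S.~I. (2019). Consistency of Hill estimators in a
linear preferential attachment model. \emph{Extremes} 22, 1--28.
\end{thebibliography}
\end{document}
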